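# Largest Bonds in $k$-Connected Graphs: the Exponent is $1-2^{-\Theta(k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *bond* of a connected graph is a cut both of whose sides induce connected subgraphs. Finding a largest bond is the two-sided version of the Connected Max Cut problem. When only one side has to be connected, every connected simple graph with $n$ vertices, $m$ edges and minimum degree at least 3 has a cut with $\Omega(m/\log\log n)$ edges [Schieber and Vahidi 2023]. We study the cost of connecting the second side.

We prove that there are constants $c>0$ and $k_0$ such that every simple $k$-connected graph with $k\ge k_0$ has a bond with $\Omega\big(m/(n^{\varepsilon}\log^7 n)\big)$ edges, where $\varepsilon=2^{-ck}$. For fixed $k\ge k_0$, a randomized polynomial time algorithm finds a bond of this expected size. The dependence of $\varepsilon$ on $k$ is optimal up to the constant $c$. It follows that $\Theta(\log\log n)$ is the connectivity needed to guarantee a bond with $m/\mathrm{polylog}\,n$ edges.

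**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Mathematics of computing → Paths and connectivity problems

**Keywords and phrases** largest bond, connected max cut, element connectivity, approximation algorithms

## 1 Introduction

In the Largest Bond (LB) problem we are given a connected graph $G(V,E)$ with $n$ vertices and $m$ edges. We look for a partition of $V$ into two connected sets with as many edges between them as possible. If only one of the two sets has to be connected, we get the Connected Max Cut (CMC) problem.

Schieber and Vahidi [22] obtained their $\mathcal O(\log\log n)$-approximation for CMC from an extremal statement: once long paths of degree 2 vertices are shortened, some connected cut contains an $\Omega(1/\log\log n)$ fraction of all the edges. We ask for the corresponding statement for bonds. A degree condition is no longer enough, since a ring of small cliques has only small bonds. The natural parameter is the vertex connectivity $k$.

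We show that for simple unweighted graphs and all sufficiently large $k$, the guaranteed fraction of the edges is
$$n^{-2^{-\Theta(k)}},$$
up to a polylogarithmic factor. Theorem 15 gives the lower bound and Theorem 16 the upper bound. For every fixed sufficiently large $k$ the proof is algorithmic. Thus for every $\varepsilon>0$ there is a constant $k$ such that LB has a randomized $\mathcal O(n^{\varepsilon})$-approximation on simple $k$-connected graphs. The constant $k_0$ from which the lower bound applies is large, and we do not optimize it.

The proof has two parts. The first concerns graphs with *terminals*, which several trees are allowed to share. We partition the other vertices into connected parts and give the parts three random colors. A terminal then faces only $\mathcal O(\log n)$ opportunities to lose a color, each of probability $2^{-\Omega(k)}$. The second part simulates terminals by highly connected expanding subgraphs of $G$. Two of the colors become the sides of the bond. The third is discarded to free vertices of large degree.

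### 1.1 Motivation and Prior Art

Cuts with connected sides arise in image segmentation, forest planning and the splitting of electricity markets; see [7]. Hajiaghayi et al. [12] gave an $\mathcal O(\log n)$-approximation for CMC. Gandhi et al. [10] reduced CMC to finding a tree whose leaves have large total degree, and [22] builds on this reduction. Our Lemma 5 is a two-sided analogue of it.

The LB problem is NP-hard on planar graphs [11], and it has no constant factor approximation on general graphs unless P = NP [7]. Ding, Dziobiak and Wu [6] proved that every 3-connected graph has a bond of size $\Omega(\sqrt{\log n})$. We know of no better published bound for general $k$-connected graphs with $k$ fixed. Flynn [9] studied the conjectured bound $\Omega(n^{\log_3 2})$ for 3-connected graphs and verified it for several classes. For planar graphs that bound is tight, and it is dual to the theorem of Chen and Yu [4] on long cycles. Our exponent exceeds $\log_3 2$ for large $k$ and tends to 1.

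At the other end, if $k$ is a large multiple of $\log n$, then a random half of the vertices is connected with high probability [2], and so a random cut is a bond. This sampling theorem was applied to connected submodular maximization in [12]. Cheriyan and Salavatipour [5] used random coloring to pack element-disjoint Steiner trees, and they too need logarithmic connectivity. Our Theorem 7 shows how much of such a packing survives at constant connectivity.

Several of our tools adapt earlier ideas.

- Lemma 8 is in the spirit of the path removal theorems of Okamura [19] and Mader [18], and of Wollan's theorem on stable bridges [24]. Its proof uses the reduction step of [13, 5, 3].
- Lemma 12 combines Mader's extraction of a highly connected subgraph [17] with the expander extraction of Komlós and Szemerédi [14].
- Lemma 14 uses the discarding of branch sets from Alon, Seymour and Thomas [1], and the ball growing of Plotkin, Rao and Smith [20].

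Section 2 contains the definitions and two general lemmas. Section 3 presents the coloring algorithm. Section 4 derives the bound for bonds and shows that its exponent is tight. Section 5 lists open problems.

## 2 Preliminaries and Problem Definitions

Graphs are simple unless we say otherwise, and logarithms are to base 2. A vertex set is *connected* if it is nonempty and induces a connected subgraph. We write $N(Y)$ for the set of vertices outside $Y$ that have a neighbor in $Y$. Two disjoint sets are *adjacent* if an edge joins them. The degree of $v$ in $G$ is $d_G(v)$, and $d_G(Y)=\sum_{v\in Y}d_G(v)$. A *separation* is a pair $(V_1,V_2)$ of sets that cover the vertices, with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. It is *proper* if both differences are nonempty.

A *terminal graph* is a graph with a distinguished independent set of *terminals*. Its other vertices are *connectors*, and the neighbors of a terminal are its *ports*. The graph is *$\kappa$-element-connected* if deleting fewer than $\kappa$ connectors always leaves all the terminals in one component. By Menger's theorem, this means that any two terminals are joined by $\kappa$ paths that share no connector.

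We use four known results.

▶ **Theorem 1** ([13, 5, 3]). *If an edge $e$ joins two connectors of a $\kappa$-element-connected graph $H$, then $H-e$ or the contraction $H/e$ is $\kappa$-element-connected.*

▶ **Theorem 2** ([23, 21]). *In a $10p$-connected graph, any $p$ or fewer disjoint pairs of vertices can be joined by vertex-disjoint paths. For fixed $p$ the paths can be found in polynomial time.*

▶ **Theorem 3** ([15], see also [8]). *A separation that minimizes $|V_1\cap V_2|/(|V_1||V_2|)$ up to a factor of $\mathcal O(\log n)$ can be found in polynomial time.*

▶ **Theorem 4** ([16]). *Given an edge $st$ of a 2-connected multigraph, one can order the vertices in polynomial time, from $s$ to $t$, so that every other vertex has both an earlier and a later neighbor.*

### 2.1 From regions to bonds

Let $R$ and $B$ be disjoint connected sets. A *region* for $R$ and $B$ is a connected set that is disjoint from both and adjacent to both. Its *value* is the largest degree in $G$ of one of its vertices.

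▶ **Lemma 5.** *Let $G$ be 2-connected. Given disjoint regions for $R$ and $B$ of total value $W$, one can sample in polynomial time a bond of expected size at least $W/16$.*

**Proof.** Let the regions be $C_1,\dots,C_t$, and let $v_i\in C_i$ attain the value of $C_i$. Enlarge $R$, $B$ and the regions, keeping them connected, until they partition $V$. Declare each region *active* independently with probability $1/2$, and add the inactive regions to $R$.

For an active region $C_i$ form a multigraph $G_i$ as follows. Delete the other active regions, contract $R$ to a vertex $r$ and $B$ to a vertex $b$, and add an edge $rb$. Both $G_i-r$ and $G_i-b$ are connected. Hence the block $K_i$ that contains $rb$ is the only block that contains $r$ or $b$.

Let $e$ be an edge at $v_i$. Since $G$ is 2-connected, $e$ lies on a path whose ends are outside $C_i$ and whose inner vertices are in $C_i$. With probability at least $1/8$, the region $C_i$ is active and neither end lies in an active region. In that case $e$ is on a cycle of $G_i$ through $r$ or $b$, so $e$ belongs to $K_i$.

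Order $K_i$ from $r$ to $b$ by Theorem 4. Every split into a prefix and a suffix has two connected sides. If $v_i\in K_i$, one of the two splits next to $v_i$ cuts at least half of the edges of $K_i$ at $v_i$, and we use it. Otherwise we use any split. Put each component of $G_i-V(K_i)$ on the side of its unique neighbor in $K_i$. Doing this for all active regions gives a bond of $G$. No edge is counted twice, because edges between active regions are not counted. ◀

### 2.2 Following a large set

The following device lets $p$ disjoint sets keep in contact with a shrinking part of a graph.

Fix a graph and a number $\theta$. Call a set *large* if it is connected and has more than $\theta$ vertices. Let $X$ be a vertex set, and let $\mathcal A$ be a family of disjoint sets outside $X$. The *access* of $Y\subseteq X$ is $|N(Y)\cap X|$ plus the number of members of $\mathcal A$ adjacent to $Y$. We say that $\mathcal A$ *$p$-feeds* $X$ if every large $Y\subseteq X$ has access at least $p$.

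Let $Y\subseteq X$ be large, and let $\mathcal F$ consist of the members of $\mathcal A$ adjacent to $Y$. An *advance to $Y$* consists of $r=p-|\mathcal F|$ distinct members $A_1,\dots,A_r$ of $\mathcal A\setminus\mathcal F$, and pairwise disjoint subsets $Q_1,L_1,\dots,Q_r,L_r$ of $X\setminus Y$, with the following properties.

1. Each $Q_i$ is connected. Either $L_i$ is a path from a neighbor of $A_i$ to a neighbor of $Q_i$, or $L_i$ is empty and $A_i$ is adjacent to $Q_i$.
2. $N(Y)\cap X\subseteq Q_1\cup\dots\cup Q_r$.
3. $\mathcal F\cup\{Q_1,\dots,Q_r\}$ $p$-feeds $Y$.

▶ **Lemma 6.** *Suppose that $\mathcal A$ $p$-feeds $X$.*

*(a) If a large set $Y\subseteq X$ has access exactly $p$, then there is an advance to $Y$ whose sets $Q_i$ are the single vertices of $N(Y)\cap X$.*

*(b) If $P\subseteq X$ is connected and $\mathcal A$ does not $p$-feed $X\setminus P$, then there is an advance with $r\ge1$ in which $Q_1\subseteq P$ and the other sets $Q_i$ are single vertices.*

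**Proof.** (a) Let $S=N(Y)\cap X$. A subset of $Y$ has the same access before and after the advance, which gives property 3. Property 2 is immediate.

For property 1, regard the members of $\mathcal A\setminus\mathcal F$ as source vertices attached to $X\setminus Y$. We need $|S|$ disjoint paths from the sources to $S$. If they do not exist, then a set $C$ of fewer than $|S|$ sources and vertices of $X\setminus Y$ meets all such paths. Let $Y'$ be the component of $X\setminus C$ that contains $Y$. A source adjacent to $Y'$ has a path through $Y'$ to $Y$, and this path meets $S$ before it enters $Y$. Such a source must therefore be in $C$. Thus the large set $Y'$ has access at most $|C|+|\mathcal F|<p$, a contradiction.

(b) Order $P$ so that all its prefixes are connected. Let $Q$ be the first prefix such that $\mathcal A$ does not $p$-feed $X\setminus Q$. Let $z$ be its last vertex, and let $Y$ be a large set with access less than $p$ in $X\setminus Q$. The family $\mathcal A$ does $p$-feed $X'=(X\setminus Q)\cup\{z\}$. Hence $z\in N(Y)$, and $Y$ has access exactly $p$ in $X'$. Apply (a) in $X'$ and replace $\{z\}$ by $Q$. ◀

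A set with access at most $p$ is a component of $X$ minus at most $p$ vertices. So for fixed $p$ all these objects can be found in polynomial time.

## 3 The Coloring Algorithm for Terminal Graphs

Color the connectors of a terminal graph with the elements of $\mathbb Z_3$, and fix a root terminal $x_0$. A terminal is *good* if, for each of the three colors, it has a path to $x_0$ all of whose connectors have that color. Put
$$j=\frac{\kappa-48}{162},\qquad \eta=81\,(2/3)^{j}.$$

▶ **Theorem 7.** *Suppose that $\eta\le1/4$. Given a $\kappa$-element-connected graph $J$ with at most $n$ connectors, one can sample in polynomial time a coloring in which every terminal is good with probability at least $\frac12 n^{-2\eta}$.*

We may assume that there are at least two terminals, so every terminal has at least $\kappa$ ports. By Theorem 1 we may also assume that no two connectors are adjacent, since a coloring of a contracted graph lifts to the original graph. We discard isolated connectors.

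Let $\Gamma$ be the graph on the connectors of $J$ in which the ports of each terminal form a clique. For sets of connectors of $J$, the words "connected" and "adjacent" and the notation $N(\cdot)$ refer to $\Gamma$ throughout this section.

### 3.1 Thinning connected sets

We first show that connected sets can be rerouted so that deleting one of them costs only a constant amount of connectivity.

Let $H$ be a terminal graph with terminal set $T$, and let $\rho\in T$. Call the ports of $\rho$ *gates*. Call a set $C$ of connectors *joined* if it lies in one component of $H[C\cup (T\setminus\{\rho\})]$.

▶ **Lemma 8.** *Let $H$ be $\kappa$-element-connected, and let $C_1,\dots,C_t$ be disjoint joined sets, each containing one, two or three gates. There are disjoint joined sets $P_1,\dots,P_t$, where $P_i$ has the same gates as $C_i$, with the following property. If $S$ is a set of connectors, $I\subseteq\{1,\dots,t\}$ and $|S|+3|I|<\kappa$, then deleting $S$ and the non-gates of $\bigcup_{i\in I}P_i$ leaves all the terminals in one component.*

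**Proof.** We use induction on $|T|$, and then on the number of edges. The case $T=\{\rho\}$ is trivial.

A *pocket* is a connected vertex set $Y$ of $H$ that contains a terminal $y$, contains neither $\rho$ nor a gate, and whose neighborhood consists of exactly $\kappa$ connectors. Take $\kappa$ connector-disjoint paths from $y$ to $\rho$, and stop each one when it leaves $Y$. This gives a path $F_s$ from $y$ to every $s\in N_H(Y)$.

To *reroute through $Y$*, replace each $C_i$ by $C_i\setminus Y$ together with the connectors of the paths $F_s$ for $s\in C_i\cap N_H(Y)$. The sets remain disjoint and keep their gates. They remain joined, because a passage through $Y$ from $s$ to $s'$ can be replaced by $F_s\cup F_{s'}$. For the same reason, they no longer need any edge between two vertices of $N_H(Y)$.

Suppose first that an edge $e=uv$ joins two connectors that are not gates. There are three cases.

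**Case 1.** $H-e$ is not $\kappa$-element-connected. Some set $S$ of fewer than $\kappa$ connectors separates a terminal from $\rho$ in $H-e$. Let $Y$ be the component of that terminal in $H-e-S$. We may assume that $u\in Y$ and $v\notin Y\cup S$. Then $Y$ is a pocket of $H$ with neighborhood $S\cup\{v\}$. As $u$ is the only neighbor of $v$ in $Y$, it lies on $F_v$. After rerouting through $Y$, any set that contains $u$ also contains $v$. We contract $e$, and the sets remain disjoint. By Theorem 1, $H/e$ is $\kappa$-element-connected.

**Case 2.** $H/e$ is not $\kappa$-element-connected. A separator of size less than $\kappa$ in $H/e$ must contain the contracted vertex. So a set $S\supseteq\{u,v\}$ of exactly $\kappa$ connectors separates a terminal from $\rho$ in $H$. The component of that terminal is a pocket with neighborhood $S$. We reroute through it and delete $e$. By Theorem 1, $H-e$ is $\kappa$-element-connected.

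**Case 3.** Both graphs are $\kappa$-element-connected. We contract $e$ if $u$ and $v$ are in the same set, and delete it otherwise.

In each case we apply induction to the smaller graph. Its solution is a solution for $H$ once a contracted vertex is replaced by $u$ and $v$. Indeed, the image of a set $S$ in $H/e$ is no larger than $S$, and paths of $H/e$ lift to $H$.

Now suppose that there is no such edge. Pick a terminal $y\ne\rho$, and obtain $H'$ by deleting $y$ and making its ports a clique. Then $H'$ is $\kappa$-element-connected, and $H$ and $H'$ have the same joined sets. Apply induction to $H'$, and shrink each resulting set to a minimal joined set $P_i$ with the same gates.

Each $P_i$ contains at most three ports of $y$. To see this when it contains one, follow a path from each of its gates to the first port of $y$, using only $P_i$ and terminals other than $\rho$. The connectors of these paths already form a joined set.

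Perform a deletion as in the statement. By induction, the terminals other than $y$ stay in one component of $H$. Take $\kappa$ connector-disjoint paths from $y$ to $\rho$, and stop each at its first gate or its first terminal after $y$. No two non-gate connectors are adjacent, so a non-gate connector on such a piece is a port of $y$. The deletion therefore meets at most $|S|+3|I|<\kappa$ pieces. A surviving piece connects $y$ to another terminal, or to a gate and hence to $\rho$. ◀

The induction has polynomially many steps, and each of them needs only flow computations.

We return to $J$. A *layout* $\mathcal P$ is a family of disjoint connected sets of connectors, called *parts*. A connector in no part is *free*. The layout is *safe* if the following holds:

> Whenever a set $S$ of free connectors and a subfamily $\mathcal S\subseteq\mathcal P$ with $|S|+6|\mathcal S|<\kappa$ are deleted from $J$, every terminal still has a path to a remaining part.

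We use two simple facts.

**(F1)** Adding a single free connector as a new part keeps a layout safe. If the new part is deleted, count it as a free connector.

**(F2)** If $\mathcal P$ and $\mathcal P\cup\{P\}$ are safe and $Q\subseteq P$ is connected, then $\mathcal P\cup\{Q\}$ is safe. If $Q$ is deleted, use the safety of $\mathcal P\cup\{P\}$ with $P$ deleted. Otherwise use the safety of $\mathcal P$.

The *gate graph* of a layout is obtained from $J$ by adding a terminal $\rho$ and replacing each part by six gates. Each of them is adjacent to $\rho$ and to all terminals that have a port in the part. The gate graph of a safe layout is $\kappa$-element-connected: apply safety with $\mathcal S$ equal to the family of parts that lose all six gates.

▶ **Lemma 9 (Thinning).** *Let $\mathcal P$ be safe. Let $C_1,\dots,C_t$ be disjoint connected sets of free connectors, each with one, two or three chosen vertices called anchors. There are disjoint connected sets $P_1,\dots,P_t$ of free connectors such that $P_i$ contains the anchors of $C_i$ and $\mathcal P\cup\{P_1,\dots,P_t\}$ is safe.*

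**Proof.** In the gate graph, join every anchor to $\rho$, and apply Lemma 8. Consider a deletion allowed in the definition of safety. In the gate graph, a deleted old part costs its six gates. A deleted new part costs at most three anchors, plus the three units charged by Lemma 8. So every terminal still reaches $\rho$. The first gate on its path is an anchor of a remaining new part, or represents a remaining old part. ◀

### 3.2 Sequencing the thinning steps

We start with the layout whose parts are the single ports of $x_0$. It is safe because $J$ is $\kappa$-element-connected. These parts have *level* 0. We add parts, keeping the layout safe, until no connector is free.

Every part gets a *label* $\xi+\delta$, where $\xi$ is a variable and $\delta\in\mathbb Z_3$ is a shift. Each initial part has its own variable. Only when the layout is complete do we give the variables independent uniform values in $\mathbb Z_3$. The labels then become the colors.

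A *cell* is a component of the free connectors in $\Gamma$. A cell $X$ has *level* $\ell\ge1$ if $n/2^{\ell}<|X|\le n/2^{\ell-1}$. A *step* creates parts inside one cell, and these parts get the level of that cell. At most one of the cells that remain inside $X$ still has level $\ell$. A *phase* follows this cell for as long as it exists, and "large" refers to $\theta=n/2^\ell$ during the phase. All other cells start phases of their own.

Any two cells that occur in the process are either nested, or disjoint and nonadjacent. Hence a part adjacent to the current cell either has a smaller level or was created in the current phase.

**Algorithm 1** One phase, started at a cell $X$.

```
   After every step, X is replaced by the large cell inside it.
   The phase ends as soon as there is no such cell.
1: while the parts created in this phase do not 3-feed X do
2:     perform a leg step
3: perform the selection step
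4: loop
5:     perform a growth step
```

**Leg step.** Choose a large $Y\subseteq X$ with access at most 2, and a terminal $x$ with a port in $Y$. In the gate graph, take $\kappa$ connector-disjoint paths from $x$ to $\rho$ and stop each at its first gate.

The free connectors of such a path form its *route*, and the part represented by its gate is its *target*. A nonempty route is a path of $\Gamma$ in $X$, from a port of $x$ to a neighbor of its target. If a route is empty, its target contains a port of $x$. Thus every target is adjacent to $X$. Each part is the target of at most six routes.

A route whose target is not adjacent to $Y$ must use a vertex of $N(Y)\cap X$. Since $Y$ has access at most 2, it follows that
$$\text{at most 12 routes have a target of level }\ell.\tag{1}$$

Thin the nonempty routes, with their ends as anchors. The new parts are the *legs* of this step. If all routes are empty, make one free port of $x$ the only leg. Divide the legs into triples, the last of which may be incomplete. Give each triple a new variable, with distinct shifts for its members.

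**Carrying out an advance.** The other two steps use advances with $p=3$. To carry one out, first make the sets $Q_i$ parts. By property 2, $Y$ is now a cell. Then thin the nonempty sets $L_i$, with their ends as anchors. They lie in cells other than $Y$, so the resulting parts neither meet $Y$ nor are adjacent to it. Give $Q_i$ and the part obtained from $L_i$ the label of $A_i$. The three parts of $\mathcal F\cup\{Q_1,\dots,Q_r\}$ become the *leaders*. They 3-feed the new current cell $Y$.

**Selection step.** Among the parts of this phase, take a minimal subfamily $\mathcal A$ that 3-feeds $X$. By minimality, some large set has access exactly 3. Lemma 6(a) gives an advance. Relabel the three legs in $\mathcal F\cup\{A_1,\dots,A_r\}$ as $\xi,\xi+1,\xi+2$, where $\xi$ is a new variable, called the *leader variable* of the phase. Carry out the advance. The layout stays safe by (F1) and Lemma 9.

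**Growth step.** The leaders 3-feed the large set $X$, so each of them has a neighbor in $X$. Apply Lemma 9 to the set $X$, with one such neighbor of each leader as an anchor, and let $P$ be the result.

If the leaders 3-feed $X\setminus P$, make $P$ a part with a new variable. Otherwise carry out the advance given by Lemma 6(b). The layout stays safe by (F2), (F1) and Lemma 9. In both cases the leaders still have the labels $\xi,\xi+1,\xi+2$.

Every leg step and growth step creates a part, so the process ends in polynomial time.

### 3.3 Bounding the probability of losing a color

▶ **Lemma 10.** *A variable labels at most nine parts that contain a port of a given terminal. A variable of level $\ell$ labels at most nine parts adjacent to a given cell of level greater than $\ell$.*

**Proof.** Only a leader variable $\xi$ can label more than three parts. At the start of any step of its phase, at most three parts with variable $\xi$ are adjacent to the current cell. Up to the selection step they are among the three relabeled legs, and afterwards they are the leaders. One step creates at most six parts with variable $\xi$.

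Consider the last step of the phase whose cell $X$ contains a port of the given terminal, or contains the given cell. If there is no such step, there is nothing to count. Parts created after this step are not counted. A counted part created before it is adjacent to $X$; for a terminal this holds because its ports form a clique. The total is at most $3+6$. ◀

▶ **Lemma 11.** *Fix any values of the variables. Let $P$ be a part of level $\ell\ge1$ and color $a$. Let $\mathcal K$ be the family of parts reachable from $P$ through adjacent parts of level $\ell$ and color $a$. Then the parts of level less than $\ell$ that are adjacent to members of $\mathcal K$ carry at least $j$ distinct variables.*

**Proof.** The family $\mathcal K$ contains a leg. Indeed, a part created by an advance is connected to a relabeled leg through parts with its own label. Any other part created by a growth step is adjacent to a leader of each color.

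Consider the step that created this leg, and its terminal $x$. The leg contains a port of $x$. So it is adjacent to all other legs of the step, and to the targets of all empty routes.

If $t$ routes are nonempty, then at least $\lfloor t/3\rfloor-3$ of their legs have color $a$, since at most three legs were relabeled. Therefore at least $\kappa/3-4$ routes are empty or have a leg in $\mathcal K$. By (1), at least $\kappa/3-16$ of them have a target of level less than $\ell$. These targets are adjacent to members of $\mathcal K$, and to the cell of the step. Each target serves at most six routes, and by Lemma 10 each variable labels at most nine of the targets. This gives at least $(\kappa/3-16)/54=j$ variables. ◀

**Proof of Theorem 7.** Fix a terminal $x$. An *$a$-chain* is a sequence of parts of color $a$ in which the first contains a port of $x$ and consecutive parts are adjacent. Let $E_\ell$ be the event that, for every color $a$, some $a$-chain ends at level at most $\ell$. If $E_0$ holds, then $x$ is good.

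Let $L\le\log n+1$ be the largest level. The final layout is safe, so the ports of $x$ lie in at least $\kappa/6$ parts. By Lemma 10 these parts carry at least $j$ variables. Hence $\Pr[E_L]\ge1-3(2/3)^j\ge1-\eta$.

We claim that $\Pr[E_{\ell-1}]\ge(1-\eta)\Pr[E_\ell]$ for $\ell\ge1$. Condition on the variables of levels at least $\ell$. For each color $a$, consider the $a$-chains that use only these levels. Call $a$ *settled* if one of them reaches level $\ell$. Let $\mathcal D_a$ be the family of parts of level less than $\ell$ that contain a port of $x$ or are adjacent to a part on one of these chains.

The event $E_{\ell-1}$ says that $\mathcal D_a$ contains a part of color $a$ for every $a$. The event $E_\ell$ says the same for the unsettled colors only. For a settled color, $\mathcal D_a$ carries at least $j$ variables by Lemma 11, and none of them has been fixed. Thus, conditionally,
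$$\Pr[E_{\ell-1}]\ge\Pr[E_\ell]-3(2/3)^j .$$
When $E_\ell$ occurs, the values of at most three unfixed variables already force it. So its conditional probability is either 0 or at least $1/27$. In both cases $\Pr[E_{\ell-1}]\ge(1-\eta)\Pr[E_\ell]$, and averaging proves the claim.

Since $\eta\le 1/4$, we get $\Pr[E_0]\ge(1-\eta)^{\log n+2}\ge\frac12n^{-2\eta}$. ◀

## 4 The Size of the Bond and the Approximation Ratio

Let $G$ be $k$-connected. Put $\kappa=\lfloor k/1600\rfloor$ and $q=100\kappa$, and assume that $k$ is large enough that $\eta\le1/4$.

### 4.1 Covering the edges by cores

A *core* is a $q$-connected induced subgraph of $G$ in which every separation satisfies
$$|V_1\cap V_2|\ge\varphi\min\{|V_1|,|V_2|\}.$$
Here $\varphi=c_0/\log^2n$, for a sufficiently small absolute constant $c_0>0$. The *weight* of a core $H$ is $d_G(V(H))$.

▶ **Lemma 12.** *One can find in polynomial time vertex-disjoint cores of total weight at least $m/2$.*

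**Proof.** Let $g(s)=2q(1+\ln s/\ln n)$, so that $2q\le g(s)\le4q$ for $1\le s\le n$. Call an induced subgraph *dense* if it has $s\ge2q$ vertices and more than $(s-q)g(s)$ edges. Since $G$ is simple, a dense subgraph has $s>2q$. Deleting a vertex of degree at most $2q$ from it therefore leaves a dense subgraph.

Consider a dense subgraph with minimum degree greater than $2q$. Take a proper separation whose sides have sizes $s_1\le s_2$ and share $\sigma$ vertices. Both sides have more than $2q$ vertices. If neither side is dense, then
$$(s-q)g(s)<(s_1-q)g(s_1)+(s_2-q)g(s).$$
Using $s_1+s_2=s+\sigma$, this becomes
$$(s_1-q)\big(g(s)-g(s_1)\big)<(\sigma-q)g(s).\tag{2}$$
This is impossible if $\sigma\le q$. It is also impossible if $\sigma\le s_1/(20\ln n)$. In that case $s\ge1.5s_1$, so the left side of (2) is at least $0.4qs_1/\ln n$, while the right side is at most $0.2qs_1/\ln n$.

So a proper separation of either kind yields a smaller dense subgraph. We look for the first kind by flow computations, and for the second by Theorem 3. When neither search succeeds, the subgraph is a core, because $s/2\le s_2\le s$ for every separation.

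A subgraph with $s$ vertices and more than $4qs$ edges is dense. We can therefore remove cores from $G$ until at most $4qn$ edges remain. As $m\ge kn/2\ge8qn$, at least $m/2$ edges have an end in a core. ◀

### 4.2 Bounding the number of ports

Let $H_1,\dots,H_M$ be disjoint cores, and let $U$ be the union of their vertex sets. For $Z\subseteq U$, define a terminal graph $J(Z)$ as follows. Delete $U\setminus Z$ from $G$, and for each $i$ add a terminal $x_i$ whose ports are the vertices of $Z\cap V(H_i)$.

▶ **Lemma 13.** *One can find in polynomial time a set $Z$ with $|Z|\le4\kappa M$ such that $J(Z)$ is $\kappa$-element-connected.*

**Proof.** For $M=1$ take $Z=\emptyset$. Otherwise, for a nonempty $I\subseteq\{2,\dots,M\}$, let $\lambda_Z(I)$ be the least number of connectors that separate the terminals indexed by $I$ from the other terminals. This function is nondecreasing in $Z$. It is submodular on intersecting sets $I$. Indeed, after each connector is split into a unit capacity arc, $\lambda_Z(I)$ is the minimum of a directed cut function over the node sets whose terminals are exactly those indexed by $I$.

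Call a path of $G$ an *$I$-path* if it joins a core indexed by $I$ to a core not indexed by $I$, and has no inner vertex in $U$. Every path of $J(Z)$ between the two groups of terminals contains an $I$-path. So $\lambda_Z(I)$ is the maximum number of disjoint $I$-paths with both ends in $Z$.

By Menger's theorem, $G$ has $\kappa$ disjoint $I$-paths. If $\lambda_Z(I)<\kappa$, one flow augmentation gives a larger family of $I$-paths that keeps all the old ends and has two new ends. Adding these two vertices to $Z$ increases $\lambda_Z(I)$.

Start with $Z=\emptyset$. While $\mu=\min_I\lambda_Z(I)$ is less than $\kappa$, augment an inclusion-minimal minimizer $I$. Such a set can be found by flow computations.

Suppose that $I$ and later $I'$ are chosen at the same value of $\mu$. They are distinct, and both were minimizers when $I$ was chosen. If they intersect, then by submodularity $I\cap I'$ was also a minimizer, so $I\subseteq I'$. The sets chosen at one value of $\mu$ thus form a laminar family, and there are at most $2M$ of them. Altogether we add at most $2\cdot2M\cdot\kappa$ vertices. ◀

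### 4.3 Finding regions inside a core

A core with few ports can play the role of a terminal and still supply regions of large total value.

▶ **Lemma 14.** *Let $H$ be a core of weight $w$, and let at most $8\kappa$ of its vertices be colored from $\mathbb Z_3$. Then $H$ contains disjoint connected sets $W_0,W_1,W_2$, where $W_a$ includes the vertices of color $a$, with the following property. For some two of these sets, $H$ contains disjoint regions of total value $\Omega\big(w/(\kappa^2\log^5n)\big)$. For fixed $\kappa$, all of these can be found in polynomial time.*

**Proof.** Let $s=|V(H)|$, and let $d_1\ge\dots\ge d_s$ be the degrees in $G$ of the vertices of $H$. We give two constructions and take the better one. Neighborhoods are taken in $H$.

**Construction 1: one region of value $d_1$.** Let $v$ be a vertex of degree $d_1$, and color it arbitrarily if it is uncolored. Give the three colors to three uncolored neighbors of $v$. There are now $p\le9\kappa$ colored vertices.

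Assign two uncolored neighbors to each colored vertex, with all assigned vertices distinct. List the vertices of each color in some order. Pair the second assigned neighbor of each vertex with the first assigned neighbor of the next. Deleting the colored vertices leaves a $10p$-connected graph, so Theorem 2 joins all the pairs by disjoint paths. This gives $W_0,W_1,W_2$. The set $\{v\}$ is a region for the two sets that do not contain it.

**Construction 2: many regions.** Color up to three more vertices so that all colors occur. Let $p\le9\kappa$ be the number of colored vertices, and let "large" refer to $\theta=s/2$.

We grow $p$ disjoint connected *tracks*, one from each colored vertex. Each track has a subset called its *head*. We also collect disjoint connected sets adjacent to all the tracks; these will be the regions. We maintain a set $X$, disjoint from the tracks and the collected sets, that is $p$-fed by the heads.

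Initially each track and its head are a single colored vertex, and $X$ is the rest of $H$. A large $Y\subseteq X$ has access $|N(Y)|$. This is at least $p$, because $N(Y)$ either separates $H$ or contains all the colored vertices.

Choose $\delta=\mathcal O(\varphi^{-1}\log n)$ even, with $(1+\varphi/6)^{\delta/2}>n$. Put
$$b=p(\delta+1),\qquad D=\lceil6pb/\varphi\rceil=\mathcal O(\kappa^2\log^5n),\qquad t^*=\lfloor s/(4D)\rfloor .$$
We also maintain sets $I\subseteq X$ and $F$, initially $I=X$ and $F=\emptyset$, with the following invariant.

> $|F|\le\frac\varphi6(s-|I|)$. The set $N(I)\setminus F$ is covered by the collected sets and the current heads, and it meets each of them in at most $b$ vertices.

Suppose that $t<t^*$ sets have been collected and that $|I|\ge s/4$. Applying the core property to the separation $(I\cup N(I),\,V(H)\setminus I)$ gives $|N(I)|\ge\frac\varphi3(s-|I|)$. Together with the invariant, this yields
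$$s-|I|\le 6(t+p)b/\varphi\le(t+1)D\le s/4.\tag{3}$$
Each operation below turns a set $I$ of size at least $3s/4$ into one of size at least $s/4$. So (3) holds until $t^*$ sets have been collected, at which point we stop.

*Trimming.* Suppose that a ball $B$ of $H[I]$ satisfies $|B|\le|I|/2$ and $|N(B)\cap I|\le\varphi|B|/6$. Add $N(B)\cap I$ to $F$, and remove both this set and $B$ from $I$. This preserves the invariant and keeps at least a third of $I$.

*Extension.* If there is no such ball, then every ball of radius $\delta/2$ contains more than half of $I$. So $H[I]$ has diameter at most $\delta$. Replace $X$ by its component that contains $I$. This component is large, so it is adjacent to every head.

Let $v\in I$ have maximum degree in $G$. From a neighbor of each head, follow a path in $X$ until it first meets $I$, and continue along a shortest path of $H[I]$ to $v$. The union $P$ of these paths is connected and adjacent to all heads, and $|P\cap I|\le b$. There are two cases.

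- If the heads $p$-feed $X\setminus P$, collect $P$ and remove it from $X$ and $I$. The new vertices of $N(I)$ lie in the old $P\cap I$, so the invariant holds. The set $I$ loses at most $b\le s/4$ vertices.
- Otherwise take the advance to a set $Y$ given by Lemma 6(b). Add $L_i\cup Q_i$ to the track of $A_i$, and make $Q_i$ its head. Replace $X$ by $Y$ and $I$ by $I\cap Y$, which has at least $s/4$ vertices. The abandoned heads are not adjacent to $Y$. The new vertices of $N(I)$ lie in the sets $Q_i$, each of which has at most $b$ vertices in the old $I$. So the invariant holds.

Every operation shrinks $I$ or $X$, so we eventually collect $t^*$ sets. By (3), the $i$-th of them contains a vertex of degree at least $d_{iD+1}$.

If $t^*\ge4$, use three collected sets, one for each color, to unite the tracks of that color into $W_a$. The other collected sets are regions for any two of $W_0,W_1,W_2$. Let $\Sigma$ be their total value. If $t^*<4$, put $\Sigma=0$. Since $(t^*+1)D>s/4$,
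$$4d_1+\Sigma\ \ge\ \sum_{i=0}^{t^*}d_{iD+1}\ \ge\ \frac{w}{4D}.$$
Hence one of the two constructions has value at least $w/(20D)$. ◀

### 4.4 Assembling the bond

**Algorithm 2** Computing a large bond.

```
1: find cores by Lemma 12, with weights w_1 ≥ w_2 ≥ ...
2: keep the first M cores, where M maximizes M·w_M
3: find Z by Lemma 13; call a core light if it has at most 8κ ports
4: obtain J from J(Z): for each core that is not light,
       delete its terminal and restore all its vertices
5: color J by Theorem 7, with any terminal as the root
6: apply Lemma 14 to each light core, with the colors of its ports
7: choose the two colors for which the cores with good terminals
       supply regions of largest total value
8: return the bond obtained from these regions by Lemma 5
```

▶ **Theorem 15.** *There are absolute constants $c>0$ and $k_0$ such that every simple $k$-connected graph with $k\ge k_0$ has a bond with*
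$$\Omega\!\left(\frac{m}{n^{\varepsilon}\log^7n}\right)\ \text{edges, where }\varepsilon=2^{-ck}.$$
*The implied constant is absolute. For every fixed $k\ge k_0$, a bond of this expected size can be sampled in polynomial time. This gives a randomized $\mathcal O(n^\varepsilon\log^7n)$-approximation for LB on these graphs.*

**Proof.** Choose $k_0$ and $c$ so that $\eta\le1/4$ and $2\eta\le2^{-ck}$ for all $k\ge k_0$.

We have $w_i\le Mw_M/i$ for every $i$, so Lemma 12 gives $Mw_M\ge m/(2+2\ln n)$. By Lemma 13, at least $M/2$ cores are light.

The graph $J$ is $\kappa$-element-connected. Indeed, a restored core stays connected when fewer than $\kappa$ vertices are deleted, so it can replace its terminal on any path. By Theorem 7, the expected number of good terminals is at least $Mn^{-2\eta}/4$.

For a color $a$, let $V_a$ consist of the connectors of color $a$ and the sets $W_a$ of all light cores. The three sets $V_a$ are disjoint, and $V_a$ meets a light core exactly in its set $W_a$.

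On a path of color $a$ in $J$, each terminal can be replaced by the set $W_a$ of its core. Hence the sets $W_a$ of all cores with good terminals lie in one component $R_a$ of $G[V_a]$. In such a core, a region for $W_a$ and $W_{a'}$ is also a region for $R_a$ and $R_{a'}$.

Line 7 retains at least a third of the total value of these regions. By Lemmas 14 and 5, the expected size of the bond is
$$\Omega\!\left(Mn^{-2\eta}\cdot\frac{w_M}{\kappa^2\log^5n}\right)=\Omega\!\left(\frac{m}{n^{\varepsilon}k^2\log^6n}\right).$$

Let $k'=\lceil\max\{k_0,\sqrt{\log n}\}\rceil$. If $k\le k'$, then $k^2=\mathcal O(\log n)$ and we are done. Otherwise run the algorithm with $k'$ in place of $k$, and use $n^{2^{-ck'}}=\mathcal O(1)$. The approximation ratio follows because no bond has more than $m$ edges. ◀

### 4.5 Tightness of the exponent

▶ **Theorem 16.** *For all $k\ge2$ and $h\ge1$ there is a simple $k$-connected graph with $3^h\le n\le16^{kh}$ and $m\le2kn$ in which every bond has at most $2m\,n^{-8^{-k}}$ edges.*

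**Proof.** Let $\Delta=\binom{2k-1}{k}$, so that $3\le\Delta\le4^{k-1}$. Take a complete $\Delta$-ary tree of height $h$, and replace every node by a clique on $2k-1$ vertices. Match the children of each node with the $k$-subsets of its clique. Join the clique of each child completely to its subset, which we call the child's *base*.

The graph arises from the root clique by repeatedly adding a vertex with at least $k$ neighbors, so it is $k$-connected. Let each node *own* the edges inside its clique and the edges to its base. Every node other than the root owns $e_0=(2k-1)^2$ edges, and the root owns fewer. This gives $\Delta^he_0\le m\le2kn$ and $3^h\le n\le4k\Delta^h\le16^{kh}$.

Fix a bond. Let $u$ be a deepest node such that the cliques of its subtree contain an entire side of the bond. Every edge of the bond is owned by a node of this subtree.

Suppose that the base of a proper descendant $u'$ of $u$ lies on one side. The other side is connected and avoids this base. If it met the subtree of $u'$, it would lie entirely inside that subtree, contrary to the choice of $u$. So no node in the subtree of $u'$ owns an edge of the bond.

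Among any $2k-1$ vertices, some $k$ lie on the same side. Thus every internal node in the subtree of $u$ has a child of this kind. At most $\sum_{i=0}^h(\Delta-1)^i\le2(\Delta-1)^h$ nodes therefore own edges of the bond, and the bond has at most $2m\,e^{-h/\Delta}$ edges. Finally, $h\ge\ln n/(3k)$ and $3k\Delta\le8^k$. ◀

▶ **Corollary 17.** *Let $\beta_k$ be the supremum of the numbers $\beta$ such that all simple $k$-connected graphs have a bond of size $\Omega(n^\beta)$. For $k\ge k_0$,*
$$1-2^{-ck}\ \le\ \beta_k\ \le\ 1-2^{-3k}.$$
*Moreover, connectivity at least $\max\{k_0,\,c^{-1}\log\log n\}$ guarantees a bond with $\Omega(m/\log^7n)$ edges, whereas infinitely many graphs of connectivity $\Omega(\log\log n)$ have no bond with more than $2m\,e^{-\sqrt{\ln n}}$ edges.*

**Proof.** The lower bounds follow from Theorem 15 and $m\ge n$. The upper bound on $\beta_k$ follows from Theorem 16 by letting $h$ grow. For the last claim take $h=64^k$. Then $64^k\le\ln n\le3k\cdot64^k$, so $k=\Theta(\log\log n)$ and $8^{-k}\ln n\ge\sqrt{\ln n}$. ◀

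## 5 Conclusions and Future Research

We showed that the exponent of the largest bond in simple $k$-connected graphs approaches 1 at an exponential rate in $k$, and that no faster rate is possible. The constant in this rate remains to be determined, and our lower bound says nothing about small values such as $k=4$.

The polylogarithmic loss arises in Section 4. At connectivity $C\log\log n$, for a large constant $C$, Theorem 7 itself loses only a constant factor. It is therefore natural to ask whether this connectivity already forces a bond with $\Omega(m)$ edges.

Theorem 16 limits algorithms that are compared with $m$, but it is not a hardness result. Theorem 15 also does not cover edge weights or graphs with small separators. Whether LB has an $n^\varepsilon$-approximation on all graphs, for every $\varepsilon>0$, is the main question that we leave open.
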